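\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\FS}{\mathcal{F}_s}
\newcommand{\FB}{\mathcal{F}_b}

\begin{document}
\title{A Note on a Simple Hard Instance for the Random-Offerer Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bilateral trade with independent private values. In the random-offerer mechanism, a fair coin decides which of the two agents makes a profit-maximizing take-it-or-leave-it offer to the other. Babaioff, Dobzinski, and Kupfer proved that for some distributions this mechanism obtains less than a $0.495$-fraction of the first-best gains from trade. Smaller constants have since been found, by computer calculations or by longer analytic arguments. In this note we give a short proof of the $0.495$ theorem. Both distributions are geometric on finitely many powers of two. The proof compares each of the buyer's offers with half of that offer and sums one geometric series. It can be checked by hand, and it applies however an offering agent breaks ties.
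\end{abstract}

\section{Introduction}

A seller owns an indivisible item that is worth $s\geq 0$ to him and $b\geq 0$ to a buyer. The two values are private, and they are drawn independently from publicly known distributions $\FS$ and $\FB$. A sale increases welfare by $b-s$, and the expected increase under a mechanism is called its \emph{gains from trade} (GFT). The \emph{first-best} mechanism trades whenever $b\geq s$, so its GFT is $OPT=E[(b-s)_+]$.

By the theorem of Myerson and Satterthwaite \cite{MS}, this benchmark is in general out of reach for mechanisms that are Bayesian incentive compatible, individually rational and budget balanced. The best mechanism with these properties, the \emph{second-best} mechanism, can be complicated. A simple alternative is to let one agent name a price. In the \emph{seller-offering} mechanism, the seller names a price $p$ that maximizes $(p-s)\Pr[b\geq p]$, and the item is sold if $b\geq p$. In the \emph{buyer-offering} mechanism, the buyer names a price $p$ that maximizes $(b-p)\Pr[s\leq p]$, and the item is sold if $s\leq p$. We write $SO$ and $BO$ for the GFT of these two mechanisms. The \emph{random-offerer} mechanism chooses between them with a fair coin, so its GFT is $(SO+BO)/2$.

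\subsection*{Some Related Work}

Brustle, Cai, Wu, and Zhao \cite{BCWZ} introduced the random-offerer mechanism and proved that it obtains at least half of the second-best GFT. Deng, Mao, Sivan, and Wang \cite{DMSW} proved that it also obtains a constant fraction of $OPT$. Their constant was improved by Fei \cite{Fei}, by Jo \cite{Jo}, and then to $1/e$ by Bei, Wu, and Zhou \cite{BWZ}.

Two independent works showed that this constant cannot be $\frac12$. Cai, Goldner, Ma, and Zhao \cite[Example 3]{CGMZ} give an instance, built on powers of two, in which $SO+BO<c\cdot OPT$ for some absolute constant $c<1$. Babaioff, Dobzinski, and Kupfer \cite{BDK} prove the explicit bound of $0.495$. They perturb two mirrored equal revenue distributions, derive exact expressions for $OPT$, $SO$ and $BO$ in terms of harmonic numbers, and evaluate these for values in $\{0,\ldots,1000\}$.

Later papers reach smaller ratios. Cai, Gupta, Li, and Mehta \cite{CGLM} obtain about $0.482$ by pairing an equal revenue buyer with a mixture of modulated power laws for the seller. Their instance is evaluated by computer. Jo \cite{Jo} obtains about $0.4603$ with an equal revenue buyer and a seller whose lower tail is a tilted power law. His analysis finds the buyer's offers through virtual costs, takes two limits, and bounds three integrals by interval arithmetic. Shang and Chen \cite{SC} obtain $0.436944$, the smallest ratio that we know of, by solving an approximate recurrence for a seller distribution that contains scaled copies of itself.

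\subsection*{Our Result}

We give a new proof of the main theorem of \cite{BDK}. As in that paper, the distributions have finite support.

\begin{theorem}\label{thm-main}
There are finitely supported distributions $\FS$ and $\FB$ for which the GFT of the random-offerer mechanism satisfies
$$\frac{SO+BO}{2}<0.495\cdot OPT,$$
whichever profit-maximizing prices the agents offer.
\end{theorem}

The buyer in our instance has an equal revenue distribution, so the seller always asks for the highest possible value and rarely trades. The seller's distribution is such that halving a price reduces the probability of acceptance by only $3\%$. The buyer therefore offers less than a sixteenth of her value, and gives up more than $11\%$ of her profitable trades. The seller-offering mechanism gains too little to make up for this loss.

Several ingredients come from earlier work. Our seller distribution is a discrete power law, and the idea of pairing a power-law-type seller with an equal revenue buyer appears in \cite{CGLM,Jo}. Powers of two are used in \cite{CGMZ}, and self-similarity in \cite{SC}. The seller's response to an equal revenue buyer is well known (see \cite[Lemma 5.3]{Jo} or \cite[Lemma 3.2]{SC}), and Lemma \ref{lem:opt} is a discrete form of the standard identity $OPT=\int_0^\infty\Pr[s\leq x]\Pr[b\geq x]\,dx$.

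What this note adds is an instance for which crude estimates suffice. We do not compute $OPT$, $SO$ or $BO$, or even the buyer's offer. In both offering mechanisms we bound the gain from a trade by the buyer's value, and one geometric sum then controls the whole comparison. The proof relies on none of the cited results.

\subsection*{Future Directions}

We do not improve the known range for the worst-case ratio, which is between $1/e$ and $0.436944$. It would be useful to have a comparably short proof of a bound near the upper end of this range. Our instance has about a hundred values for each agent, and one may also ask how few values suffice to bring the ratio below $\frac12$.

\section{The Hard Distributions (Proof of Theorem \ref{thm-main})}

Let $q=0.97$ and $H=2^{100}$. The seller's distribution $\FS$ is supported on $\{\frac1{32},\frac1{16},\ldots,\frac H2\}$ and the buyer's distribution $\FB$ on $V=\{1,2,4,\ldots,H\}$, so all values are powers of two. For integers $i$ we set
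$$
\Pr[s<2^i]=q^{100-i}\quad(-4\leq i\leq 100),
\qquad\qquad
\Pr[b\geq 2^i]=2^{-i}\quad(0\leq i\leq 100).
$$
In words, $s$ starts at $H/2$ and keeps halving with probability $q$, down to $1/32$ at the lowest. Likewise, $b$ starts at $1$ and keeps doubling with probability $\frac12$, up to $H$ at the highest. For real prices $p$, it follows that
\begin{equation}\label{eq:prices}
\Pr[s\leq p/2]=q\cdot\Pr[s\leq p]\quad(\tfrac1{16}\leq p<H),
\qquad\qquad
\Pr[b\geq p]\leq 1/p\quad(p>0).
\end{equation}
We begin with the offers of the two agents.

\begin{observation}\label{obs:offers}
The seller always offers $H$. A buyer with value $v\in V$ offers less than $v/16$.
\end{observation}
\begin{proof}
A seller with value $s$ earns $1-s/H>0$ by offering $H$. By \eqref{eq:prices}, a price $p\in(s,H)$ earns him at most $1-s/p$, which is smaller since $s>0$. No other price earns a positive profit.

The buyer earns a positive profit by offering $1/32$, so her offer is below $v$. Consider a price $p$ with $v/16\leq p<v$. Halving it multiplies the probability of acceptance by $q$, by \eqref{eq:prices}, and multiplies her profit upon acceptance by
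$$\frac{v-p/2}{v-p}=1+\frac{p}{2(v-p)}\geq\frac{31}{30}.$$
Since $0.97\cdot 31>30$, the price $p/2$ is strictly better than $p$.
\end{proof}

We compare the GFT of the mechanisms with the geometric sum
$$T=\frac12\sum_{v\in V}\Pr[s<v]=\frac{1+q+\cdots+q^{100}}{2}=\frac{1-q^{101}}{0.06}.$$
Note that $T>15$, because $q^{101}<e^{-3}<0.1$.

\begin{lemma}\label{lem:opt}
The first-best mechanism satisfies $OPT\geq T$.
\end{lemma}
\begin{proof}
The intervals $(v/2,v)$ for $v\in V$ are disjoint. Since $s$ is a power of two, $(v/2,v)$ is contained in $[s,b]$ whenever $s<v\leq b$. Hence $(b-s)_+$ is at least the sum of $v/2$ over all such $v$. By independence,
\[
OPT\geq\sum_{v\in V}\frac v2\cdot\Pr[s<v]\cdot\Pr[b\geq v]=T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:offering}
The offering mechanisms satisfy $SO\leq 1$ and $BO\leq q^4\,(T+\frac12)$.
\end{lemma}
\begin{proof}
We use Observation \ref{obs:offers} and the fact that a trade gains at most $b$. The seller's offer is accepted with probability $1/H$, so $SO\leq H\cdot\frac1H=1$.

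The offer of a buyer with value $v$ is accepted with probability at most $\Pr[s<v/16]=q^4\Pr[s<v]$. The product $v\cdot\Pr[b=v]$ equals $\frac12$ for every $v\in V$ except $v=H$, where it equals $1$. Therefore
\[
BO\leq\sum_{v\in V}v\cdot\Pr[b=v]\cdot q^4\Pr[s<v]=q^4\left(T+\tfrac12\right).\qedhere
\]
\end{proof}

Theorem \ref{thm-main} now follows. Since $q^4=0.9409^2<0.89$ and $T>15$, the two lemmas give
$$SO+BO\;<\;0.89\,T+1.5\;<\;0.99\,T\;\leq\;0.99\cdot OPT,$$
and dividing by two completes the proof. \qed

\end{document}
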